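\documentclass[twocolumn,10pt]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb}

\def\E{{\sf E}}
\def\P{{\sf P}}
\def\ra{\rightarrow}
\def\ie{{\em i.e.},~}
\def\cf{{\em cf.}~}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Bounded Relative Error in Unsupervised Adaptive Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the crowdsourcing model of \cite{KK11}, in which user weights
are updated once for each of a series of independent meta-tasks.
Its main result is that the relative error of the weights remains bounded.
We give a short proof: conditioned on a user's own answers, that user's
weight is an average of independent terms, and a single inequality then
closes an induction. Two examples show that the qualifications we attach
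to the original statement are necessary.
\end{abstract}

\section{Introduction}

A crowdsourcer with no answer key can rate each user by how well his/her
answers agree with those of others, and then use the ratings to weight the
next round of comparisons \cite{KOS14}. Such weights are informative when
their fluctuations do not overwhelm their means.

Suppose that each question goes to $r$ users and each user receives $s$
questions. Let $p$ be the probability of a correct answer, which varies
over the crowd, and set
\[
\delta:=(s-1)(r-1),\qquad \phi:=\E(2p-1)^2 .
\]
For a series of meta-tasks, \cite[Prop.~2]{KK11} asserts that if
\begin{equation}\label{cond}
\delta^{-1}\leq\phi^2<1,
\end{equation}
then the weight of any user with $p\neq 1/2$ has bounded
{\em relative error}, \ie ratio of standard deviation to absolute mean.

A weight is a double sum, over questions and over the other users who
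answered them. Its terms are correlated, since those from one question
share a factor. Both \cite{KK11} and the related analysis in \cite{KOS14}
carry the variance through the two sums in turn and then solve the
resulting recursion. We instead condition on all of the shared factors
at once. No cross terms remain, and no recursion needs to be solved.

Three points about the statement need care:
\begin{itemize}
\item We need $\E p\neq 1/2$. Otherwise the mean weight is zero and the
relative error is undefined.
\item The contributions of the other users to an update are taken to be
independent, as they are in the proof in \cite{KK11}. This is an idealization
of a large crowd, and the assertion is false without it.
\item The endpoint $\phi^2=\delta^{-1}$ depends on how the terms of an
update are counted. We prove it when users' questions are new in each
meta-task. It is false when every update has exactly $\delta$ terms.
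The rest of (\ref{cond}) is proved for both counts.
\end{itemize}

The model and its assumptions are set out in Section \ref{model-sec}.
The proof consists of a lemma on one iteration, in Section \ref{one-sec},
and an induction, in Section \ref{series-sec}.
The counterexamples, which the proof does not use, are in
Section \ref{ex-sec}. Related arguments are discussed in
Section \ref{tree-sec}, and Section \ref{sum-sec} is a summary.

\section{Model Background}\label{model-sec}

\subsection{The iteration}

In meta-task $k\geq1$, each question $j\in Q$ is assigned to a set
$\partial j$ of $r\geq2$ users, and each user $a\in U$ receives a set
$\partial^{-1}a$ of $s\geq 2$ questions. These sets vary with $k$, and we
regard them as given. The reliabilities $p_a$ may be constant or random.
Given the reliabilities, all answers $A^{(k)}_{ja}\in\{-1,1\}$ are
independent, and those of $a$ are correct with probability $p_a$. Write
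\[
q_a:=2p_a-1,\qquad m:=2\E p-1 .
\]
The initial weights $y^{(0)}_{a\ra i}$ are i.i.d., independent of all else,
with mean $1$ and variance $v_0$. For $k\geq 1$,
\begin{equation}\label{iter}
y^{(k)}_{a\ra i}=\frac1n\sum_{j\in\partial^{-1}a\backslash i}\;
\sum_{b\in\partial j\backslash a}A^{(k)}_{ja}V^{(k)}_{jb},
\end{equation}
where $n$ is the number of terms and
\[
V^{(k)}_{jb}:=A^{(k)}_{jb}\,y^{(k-1)}_{b\ra j}
\]
is the {\em vote} of user $b$ on question $j$.

Flipping all answers to a question leaves (\ref{iter}) unchanged, so we may
take every true answer to be $+1$. Given $p_b$, the answer $A^{(k)}_{jb}$
then has mean $q_b$ and is independent of $y^{(k-1)}_{b\ra j}$. So,
\begin{equation}\label{vote}
\E V^{(k)}_{jb}=\E\big[q_b\,\E(y^{(k-1)}_{b\ra j}\mid p_b)\big],
\quad |V^{(k)}_{jb}|=|y^{(k-1)}_{b\ra j}|.
\end{equation}

\subsection{Assumptions of a large crowd}

We are concerned only with the weight under study and the earlier weights
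from which it is computed. For each of their updates (\ref{iter}), assume:
\begin{itemize}
\item[(I)] The $n$ votes are mutually independent, and are jointly
independent of $a$'s reliability and answers in that meta-task.
\item[(R)] For each question $j$ in the sum,
\[
\frac{1}{r-1}\sum_{b\in\partial j\backslash a}\E q_b=m,\quad
\frac{1}{r-1}\sum_{b\in\partial j\backslash a}\E q_b^2=\phi .
\]
\end{itemize}
Assumption (I) is the independence invoked in \cite[Lemma 3]{KK11}.
For constant reliabilities, (R) is the large-$r$ approximation
of \cite{KK11}, which is substituted there as an equality; its second half is
what produces the powers of $\phi$ in \cite[Lemma 2]{KK11}.
For users drawn at random from the crowd, (R) is exact for {\em every} $r$.
In particular, both assumptions hold in the usual tree model of a large
crowd \cite{KOS14}, where the users met in unrolling (\ref{iter}) are all
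distinct and have i.i.d.\ reliabilities.

\subsection{Number of terms per update}

We have $n=\delta$ if $i\in\partial^{-1}a$, and $n=s(r-1)$ otherwise.
The weight under study may be of either kind. We suppose that the earlier
weights all have the same number $d$ of terms, and allow both values:
\begin{itemize}
\item $d=\delta$. One question is always left out. This is the count used
in the calculations of \cite{KK11}.
\item $d=s(r-1)$. The question $j$ on which $b$ votes was not assigned to
$b$ in the preceding meta-task, so nothing is left out of
$y^{(k-1)}_{b\ra j}$. This is typical of a large crowd under independent
uniform reassignment, where such a repeat has probability $r/|U|$.
\end{itemize}
In either case, replacing the factor $1/n$ in (\ref{iter}) by $1/\delta$ or
by $1$, as in \cite{KK11}, multiplies the weight under study by a positive
constant. Its relative error is unchanged.

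\section{Moments of a user weight after one iteration}\label{one-sec}

Consider one update (\ref{iter}), and call its result $y$.

\begin{lemma}\label{one-lemma}
Under (I), if the means of the votes on each question average to $c$, and
every vote has second moment at most $M$, then
\begin{gather}
\E(y\mid p_a)=cq_a,\qquad \E y^2\leq c^2+\frac Mn,\label{step}\\
\var(y\mid p_a)\leq\frac{c^2}{s-1}+\frac M\delta.\label{last}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Let $\mathcal A$ consist of $p_a$ and the answers of $a$ that appear in
(\ref{iter}), and let $\bar A$ be the average of these answers.
Given $\mathcal A$, the weight $y$ is an average of $n$ independent votes
with fixed signs. Hence
\begin{equation}\label{key}
\E(y\mid\mathcal A)=c\bar A,\qquad \var(y\mid\mathcal A)\leq M/n .
\end{equation}
Now (\ref{step}) follows from $\E(\bar A\mid p_a)=q_a$ and $|\bar A|\leq1$.
The law of total variance gives (\ref{last}), since
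$\var(\bar A\mid p_a)\leq 1/(s-1)$ and $n\geq\delta$.
\end{IEEEproof}

Note that $\bar A$ is the score that $a$ would receive from a grader who
had the answer key. By (\ref{key}), the unsupervised weight is a multiple of
this score plus averaged noise.

\section{Relative error over a series of meta-tasks}\label{series-sec}

When $m\neq0$ and $d\phi^2>1$, let $c_k:=m\phi^{k-1}$ and
\[
K:=\max\left\{\frac{1+v_0}{m^2},\,\frac{1}{\phi^2-1/d}\right\},\quad
\varepsilon:=\frac1{s-1}+\frac K\delta .
\]

\begin{proposition}\label{main-prop}
For (\ref{iter}) under (I) and (R), if $m\neq0$ and $d\phi^2>1$, then for
all $a,i$ and $k\geq1$,
\begin{equation}\label{moments}
\E(y^{(k)}_{a\ra i}\mid p_a)=c_kq_a,\quad
\var(y^{(k)}_{a\ra i}\mid p_a)\leq\varepsilon c_k^2 .
\end{equation}
So, if $p_a\neq1/2$, the relative error is at most
$\sqrt{\varepsilon}/|2p_a-1|$ for every $k$.
\end{proposition}

\begin{IEEEproof}
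It suffices to show that Lemma \ref{one-lemma} applies in meta-task $k$
with $c=c_k$ and $M=Kc_k^2$. For $k=1$, this follows from (\ref{vote}), (R)
and $1+v_0\leq Km^2$.

Suppose it applies in meta-task $k$. By (\ref{vote}) and (\ref{step}), a
vote of user $b$ in meta-task $k+1$ has mean $c_k\E q_b^2$. By (R), these
means average to $c_k\phi=c_{k+1}$ on each question. Again by (\ref{vote})
and (\ref{step}), the second moment of the vote is at most
\[
c_k^2\,(1+K/d)\;\leq\;c_k^2\,K\phi^2\;=\;Kc_{k+1}^2 ,
\]
which completes the induction.
\end{IEEEproof}

If $d=s(r-1)$, then (\ref{cond}) gives $d\phi^2\geq s/(s-1)>1$, so all of
(\ref{cond}) is covered. If $d=\delta$, all of it is covered except
the endpoint $\delta\phi^2=1$, \cf Section \ref{ex-sec}.
The restriction $\phi<1$ is not needed.

We also obtain a quantitative form of \cite[Cor.~1]{KK11}. It compares the
crowdsourcer's decision $\hat z_i^{(k)}$ with the sum $S$ of answers
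weighted by the true reliabilities, where
\[
\hat z^{(k)}_i:=\sgn\sum_{b\in\partial i}A^{(k)}_{ib}y^{(k)}_{b\ra i},
\qquad S:=\sum_{b\in\partial i}A^{(k)}_{ib}q_b .
\]

\begin{corollary}
If the hypotheses of Proposition \ref{main-prop} hold for each
$y^{(k)}_{b\ra i}$, $b\in\partial i$, then for all $t>0$,
\[
\P\big(\hat z^{(k)}_i\neq\sgn(mS),\ |S|\geq t\big)\leq r^2\varepsilon/t^2 .
\]
\end{corollary}

\begin{IEEEproof}
Let $D:=\sum_{b\in\partial i}A^{(k)}_{ib}(y^{(k)}_{b\ra i}/c_k-q_b)$.
By (\ref{moments}) and the Cauchy--Schwarz inequality,
$\E D^2\leq r^2\varepsilon$. As $\hat z^{(k)}_i=\sgn(m(S+D))$, the event
above forces $|D|\geq t$. Apply Markov's inequality to $D^2$.
\end{IEEEproof}

For fixed $r$, $v_0$ and distribution of $p$, we have
$\varepsilon=\mbox{O}(1/s)$ as the number $s$ of questions per user grows.

\section{Two Examples of Unbounded Relative Error}\label{ex-sec}

Here all users have the same constant reliability $p\in(1/2,1)$.
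So (R) holds exactly and $\phi=(2p-1)^2\in(0,1)$. We do not assume (I).
Let $e_k$ be the relative error of $y^{(k)}_{a\ra i}$.

\begin{proposition}\label{neg-prop}
Suppose every update has $\delta$ terms.
\begin{itemize}
\item[(a)] If $\delta\phi^2\leq1$, then $e_k^2\geq(1-\phi^2)k$.
\item[(b)] If there are at most $N$ weights per meta-task, then
$e_k^2\geq\phi^{-2k/(N\delta)}-1$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Form a {\em path} by choosing a term of $y^{(k)}_{a\ra i}$, then a term of
the weight appearing in it, and so on down to an initial weight. Let $W$ be
the product of that initial weight and the $k$ factors $A_{ja}A_{jb}$ met
on the way. Then $y^{(k)}_{a\ra i}$ is the average of $W$ over the
$\delta^k$ paths, and $\E W=\phi^k$ for each path.

For two paths, let $L$ count the meta-tasks in which they choose the same
term of the same weight. The expectation of $WW'$ factors over meta-tasks.
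Those counted by $L$ contribute $1$. Each of the others involves at most
four distinct answers, and so contributes at least $(2p-1)^4=\phi^2$.
The initial weights contribute at least $1$. Thus
$\E WW'\geq\phi^{2(k-L)}$, and choosing the two paths independently and
uniformly gives
\[
1+e_k^2\geq\E\phi^{-2L}
=1+(1-\phi^2)\sum_{t=1}^k\phi^{-2t}\,\P(L\geq t).
\]
The first $t$ choices agree with probability $\delta^{-t}$, so
$\P(L\geq t)\geq\delta^{-t}$, which gives (a).

In each meta-task, the weights reached by the two paths are i.i.d.\ on at
most $N$ possibilities, so they coincide with probability at least $1/N$.
The same term is then chosen with probability $1/\delta$. Hence
$\E L\geq k/(N\delta)$, and Jensen's inequality gives (b).
\end{IEEEproof}

For the first example, take $r=s=5$ and $p=3/4$. Then (\ref{cond}) holds
with $\delta\phi^2=1$, yet $e_k^2\geq 15k/16$, even in the tree model.
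So the endpoint must be excluded when $d=\delta$. This is where the
denominator $\phi^2-\delta^{-1}$ in \cite[Lemma 3]{KK11} vanishes.

For the second, take $|U|=|Q|=r=s=10$ and $p=3/4$, so that
$\delta\phi^2=81/16$. Every user answers every question, and so every
update has $\delta$ terms. The answers are resampled for each meta-task,
yet $e_k$ grows exponentially, by (b) with $N=100$. So (I) cannot be
dropped, and it does not follow from the independence of the meta-tasks.

\section{Similarity with Density Evolution and Reconstruction on Trees}
\label{tree-sec}

Besides \cite{KK11}, the closest work is \cite{KOS14}. There, the tree model
with $d=\delta$ is analyzed by density evolution, using coupled recursions
for the means and variances of the question and user messages. The
threshold $\delta\phi^2=1$ appears there too. The method is extended to
questions of varying difficulty in \cite{KO16}. That analysis also yields
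exact variances and sub-Gaussian tail bounds. Our argument gives neither,
and the bound on the relative error needs neither.

The condition $d\phi^2>1$ has the form of the Kesten--Stigum condition
\cite{KS66}, under which a linear estimator of the root state of a Markov
chain on a tree has bounded second moment \cite{MP03}. Conditioning on the
root state, and closing an induction with a sufficiently large constant,
are familiar devices in that setting; see \cite[Lemma 1]{PR09}.
What we add is the choice of conditioning in (\ref{key}). Using all of a
user's answers, rather than the reliability alone, eliminates the question
messages, and the induction then needs only the mean of $\bar A$ and the
bound $|\bar A|\leq1$.

The overlap of two paths, used in Proposition \ref{neg-prop}, is the
standard way to compute second moments for directed polymers \cite{Bol89}.
None of the results cited in this section is used in our proofs.

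\section{Summary}\label{sum-sec}

We proved that the user weights of \cite{KK11} have bounded relative error
by conditioning on a user's own answers. This reduces the problem to
choosing $K$ with $1+K/d\leq K\phi^2$, and gives an explicit bound for every
number of meta-tasks. We also showed that the assertion fails at the
endpoint when every update has $\delta$ terms, and that it can fail in a
fixed finite crowd, where the votes are dependent.

\end{document}
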